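# Stepwise Learning and Convergence of Softmax Contrastive Dynamics with Gaussian Latents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theory shows that global minimizers of contrastive losses recover latent factors from nonlinear observations. It leaves open whether gradient training finds these minimizers. We settle this question for Gaussian factors and an unconstrained encoder, trained by gradient flow on the exact population softmax loss with optimal output biases. The gradient contains a self-attention layer, which acts linearly on Gaussian embeddings. Linear encoders therefore form an invariant manifold, on which training is a Riccati-type equation.

We prove that every generic nonlinear initialization of sufficiently small scale $\alpha$ follows this manifold. A factor whose two views have correlation $\rho$ is learned at time $\rho^{-1}\log(1/\alpha)+O(1)$. When the embedding dimension equals the number of factors, the encoder converges exponentially to an invertible linear function of them, and less correlated nuisance variables are discarded. The factors may be arbitrarily strong and arbitrarily anisotropic.

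This behavior differs from that of the quadratic losses used in earlier analyses, which can select harmonics of a strong factor and miss a weak one. A qualitative version holds for gradient descent with a finite vocabulary, finitely many samples and trained biases.

## 1. Introduction

Softmax contrastive losses are a standard way to learn representations of words, images and time series [4, 19, 21]. Their main theoretical justification is identifiability: if the observations are an unknown nonlinear function of latent factors, then under suitable assumptions a global minimizer undoes that function [10, 11, 18, 29]. The losses are not convex, so these theorems do not describe the outcome of training. Reizinger, Balestriero, Klindt and Brendel [22] list training dynamics and convergence first among three critical open directions for this theory. A related observation also lacks a proof for the softmax loss. Simon et al. [25] found that SimCLR learns its embedding one dimension at a time, but their theory concerns a linearized model with a different loss.

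We approach both questions with an idea from the theory of Transformers. Alcalde, Ji and Zuazua [1], building on [3], use the invariance of Gaussian measures under self-attention to reduce the forward pass to a matrix equation. They then study that equation through the inverse covariance. We observe that the repulsive part of the contrastive gradient is itself a self-attention layer, with the embeddings as tokens and training time in place of depth. The same reduction thus applies to learning.

Invariance alone does not give convergence, for three reasons: (i) the learner does not know the factors, so the initial encoder is an arbitrary nonlinear function of them; (ii) the trajectory passes near a chain of saddle points and takes a time of order $\log(1/\alpha)$, which is too long for a direct Grönwall estimate; (iii) harmonics of a strong factor may initially grow faster than a weak factor, so the distance to the Gaussian manifold can be much larger than the signal to be tracked. We handle these difficulties with a monotonicity identity and an estimate that controls the error in each factor relative to the size of that factor.

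### 1.1. Our contributions

Let $a\sim\mathcal N(0,I_d)$ be the factors, and let $R=\operatorname{diag}(\rho_1,\dots,\rho_d)$ contain their correlations across the two views.

- We show that encoders $U=Ma$ remain linear during training (Proposition 2.2). The matrix $S=M^\top M$ solves
$$\dot S=RS+SR-2S\kappa(S),\qquad \kappa(s)=\frac{2s}{1+\sqrt{1+4s^2}}.$$
- For an initialization $\alpha u_0$, where $u_0$ is any square-integrable encoder satisfying a generic rank condition, we prove that the nonlinear part stays polynomially small in $\alpha$. The factors are learned in steps, at explicit times (Theorem 3.2).
- When the embedding dimension is $d$, we prove exponential convergence to an invertible linear function of $a$ (Theorem 4.2). If the two views share no other information, the limit is a global minimizer. We also treat smaller and larger embedding dimensions.
- We transfer these conclusions, up to any prescribed accuracy, to gradient descent on a finite log-bilinear model (Corollary 5.1).

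To our knowledge, this is the first description of the whole training trajectory of an exact softmax contrastive loss, from a generic small initialization to the recovery of nonlinearly mixed factors.

### 1.2. Motivating the setting

Gaussian factors with Ornstein–Uhlenbeck transitions are the data model of the recent identifiability theorem in [17], which takes all $\rho_l$ equal. Gaussian word vectors also underlie the generative model of [2]. We allow unequal correlations and non-Gaussian nuisance variables.

An unconstrained encoder assigns a free vector to each input, as in word2vec and neighbor embedding. Output biases appear in the consistency theorems of [10, 18], and they are what allows an inner-product model to fit our data exactly. Keeping them optimal is equivalent to Sinkhorn normalization, which is used in practice in [24, 27].

### 1.3. Related work

**Identifiability.** The results in [10, 11, 17, 18, 29] concern global minimizers, or encoders whose loss is close to the minimum. Our concern is how such an encoder is reached.

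**Training dynamics.** Stepwise learning has been derived for linearized Barlow Twins [25] and for the quartic Taylor approximation of word2vec [15]. It has been proved for matrix sensing under a restricted isometry condition [14]. All three losses are quadratic in the Gram matrix. The analyses of word2vec and DeepWalk in [9, 12] work with small embeddings, where the softmax is nearly uniform. Results for nonquadratic losses include [28], for a linear sparse coding model, and [7], for classification from a special Hadamard initialization. None of these covers nonlinear mixing with a softmax that is far from uniform. Remark 4.4 shows that this regime changes which features are learned.

**Attention on Gaussian measures.** Sinkhorn attention and its gradient structure come from [23]. Its action on Gaussians is computed in [3], and the closed form for Gaussian entropic transport can be found in [13]. From [1] we take the reduction of attention combined with a linear term, and the passage to the inverse matrix. The comparison with non-Gaussian dynamics in [1] holds for short times, whereas ours must hold throughout training. Lemma 2.3 uses the positive-kernel argument that Feydy et al. [5] introduced for Sinkhorn divergences.

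### 1.4. Organization of the paper

Section 2 introduces the flow and its Gaussian reduction. Section 3 describes the learning steps, and Section 4 proves convergence. Section 5 treats finite vocabularies, and Section 6 discusses what remains open. Three technical proofs are in Appendix A.

## 2. Contrastive dynamics with Gaussian latent factors

A latent state is a pair $x=(a,z)$ with law $\mu=\mathcal N(0,I_d)\otimes\nu$, where $z$ is a nuisance variable in a Polish space. A positive pair $(x,x')$ has law $P$, defined by
$$a'=Ra+(I-R^2)^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_d).\tag{2.1}$$
Here $a$, $\xi$ and $(z,z')$ are independent, and $(z,z')$ is exchangeable with marginal $\nu$. We assume that $h\mapsto\mathbb E[h(z')\mid z]$ is compact on $L^2(\nu)$, and denote its norm on centered functions by $\rho_{d+1}$. Our only condition on the correlations is
$$1>\rho_1\ge\dots\ge\rho_d>\rho_{d+1}\ge0.\tag{2.2}$$
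The case $\rho_{d+1}=0$ means that the nuisance is absent or independent across views.

The learner observes $g(x)$ for an unknown injective Borel map $g$ into a Euclidean space. Square-integrable functions of $g(x)$ and of $x$ form the same Hilbert space, so we suppress $g$. An *encoder* is an element $U$ of $\mathcal H=L^2(\mu;\mathbb R^k)$, and we write $U'=U(x')$. The norm of $\mathcal H$ is $\|\cdot\|$, and $|\cdot|$ is the Euclidean or Frobenius norm.

We identify a symmetric coupling $\pi$ of $\mu$ with the self-adjoint contraction $\pi h(x)=\mathbb E_\pi[h(x')\mid x]$, applied componentwise. By Mehler's formula, $P$ is compact and has an orthogonal eigenbasis of products $\mathrm{He}_{\mathbf n}(a)\psi(z)$, where $\mathrm{He}_{\mathbf n}$ is a Hermite polynomial. The eigenvalue is $\lambda\rho_1^{n_1}\cdots\rho_d^{n_d}$, where either $\psi=1$ and $\lambda=1$, or $\psi$ is centered and $|\lambda|\le\rho_{d+1}$.

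The softmax contrastive loss with optimal biases is
$$\mathcal L(U)=\frac12\inf_{b\in L^1(\mu)}\mathbb E_P\left[-\log\frac{e^{U(x)\cdot U(x')+b(x')}}{\int e^{U(x)\cdot U(y)+b(y)}\,d\mu(y)}\right].\tag{2.3}$$

We use the following result [20, Theorem 4.2]. For a nonnegative cost $c\in L^1(\mu\otimes\mu)$, exactly one coupling of $\mu$ with itself has a density of the form $e^{\varphi(x)+\psi(x')-c(x,x')}$. The functions $\varphi,\psi$ are integrable and unique up to opposite additive constants. Taking $c=|U-U'|^2/2$ and using symmetry, we obtain a unique $f_U\in L^1(\mu)$ such that
$$dQ_U=e^{U\cdot U'-f_U(x)-f_U(x')}\,d\mu(x)\,d\mu(x')\tag{2.4}$$
is a coupling. Let $m_U$ be the image of $e^{-f_U}\mu$ under $U$, and set
$$\Lambda_U(u)=\log\int e^{u\cdot y}\,dm_U(y),\qquad \Phi(U)=\mathbb Ef_U,$$
$$J(U,V)=\mathrm{KL}(Q_U\|Q_V)+\mathrm{KL}(Q_V\|Q_U).$$
We write $\|\cdot\|_{\rm TV}$ for the $L^1$ distance between densities.

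**Lemma 2.1.** *We have $0\preceq Q_U\preceq I$, the function $\Lambda_U$ is finite, and $Q_UU=\nabla\Lambda_U(U)$. For all $U,V\in\mathcal H$,*
$$\mathrm{KL}(Q_U\|Q_V)=2\Phi(V)-\langle V,Q_UV\rangle-2\Phi(U)+\langle U,Q_UU\rangle,\tag{2.5}$$
$$2\langle U-V,Q_UU-Q_VV\rangle=\langle U-V,(Q_U+Q_V)(U-V)\rangle+J(U,V),\tag{2.6}$$
$$\|Q_U-Q_V\|_{\rm TV}^2\le J(U,V)\le\|U-V\|\,\|U+V\|.\tag{2.7}$$
*Moreover, $\Phi$ is convex and $C^1$ with gradient $Q_UU$, and $\mathcal L(U)=\Phi(U)-\frac12\langle U,PU\rangle$.*

*Proof.* For a standard Gaussian $\xi\in\mathbb R^k$,
$$e^{u\cdot y}=\mathbb E\big[e^{u\cdot\xi-|u|^2/2}\,e^{y\cdot\xi-|y|^2/2}\big].$$
This gives $Q_U\succeq0$. It also gives the Cauchy–Schwarz inequality for the pairing $(m,\tilde m)\mapsto\iint e^{u\cdot y}\,dm\,d\tilde m$ of positive measures. The measure $m_U$ has norm one for this pairing, so testing against a Dirac mass yields $\Lambda_U(u)\le|u|^2/2$. The marginal condition in (2.4) reads $f_U=\Lambda_U(U)$, and the formula for $Q_UU$ follows.

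Identity (2.5) is immediate from (2.4). Adding it to its counterpart with $U$ and $V$ exchanged gives
$$J(U,V)=\langle U-V,(Q_U-Q_V)(U+V)\rangle.$$
This proves (2.6) and, with Pinsker's inequality, (2.7).

Convergence of couplings in total variation implies $L^2$ convergence of the operators on bounded functions, and hence strong convergence. Thus $U\mapsto Q_UU$ is continuous. By (2.5) and $Q_U\succeq0$, it is a subgradient of $\Phi$ at every point. Therefore $\Phi$ is convex and $C^1$.

Finally, Jensen's inequality gives
$$\log\int e^{U(x)\cdot U(y)+b(y)}\,d\mu(y)\ge f_U(x)+Q_U(b+f_U)(x),$$
with equality for $b=-f_U$. Taking expectations gives the formula for $\mathcal L$. ∎

The gradient flow of $\mathcal L$ is therefore
$$\dot U=PU-Q_UU,\qquad Q_UU(x)=\frac{\int y\,e^{U(x)\cdot y}\,dm_U(y)}{\int e^{U(x)\cdot y}\,dm_U(y)}.\tag{2.8}$$
It consists of a linear term and a repulsive self-attention layer.

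The right-hand side is a bounded linear map minus a continuous monotone map. Such an equation has a unique global $C^1$ solution from every initial point [6, Chapter III]. Since $Q_U$ is unchanged when a constant is added to $U$, the flow commutes with translations. It also conserves $\mathbb EU$. From now on, all encoders are centered.

### 2.1. The Gaussian contrastive flow

The function $\kappa$ of Section 1.1 is the inverse of $r\mapsto r/(1-r^2)$ on $[0,1)$, and $0<\kappa'\le1$. Its primitive is
$$\phi(s)=s\kappa(s)+\tfrac12\log(1-\kappa(s)^2).$$

**Proposition 2.2 (Gaussian invariance).** *Let $G=Ma$ with $M\in\mathbb R^{k\times d}$, and put $S=M^\top M$ and $K=\kappa(S)$. Under $Q_G$, the pair $(a,a')$ is Gaussian with cross-covariance $K$, and $(a,a')$, $z$, $z'$ are independent. Moreover,*
$$Q_GG=MKa=\kappa(MM^\top)G,\qquad 2\Phi(G)=\operatorname{tr}\phi(S).$$
*The flow (2.8) preserves linear encoders, with $\dot M=M(R-K)$. If $S\succ0$, then*
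$$\frac{d}{dt}S^{-1}=-RS^{-1}-S^{-1}R+2(I-K^2).\tag{2.9}$$

*Proof.* Since $S=K(I-K^2)^{-1}$, the stated coupling has density
$$\det(I-K^2)^{-1/2}\exp\left(a^\top Sa'-\tfrac12a^\top KSa-\tfrac12a'^\top KSa'\right)$$
with respect to $\mu\otimes\mu$. This has the form (2.4), so it is $Q_G$, and both formulas follow. As $PG=MRa$, we get $\dot M=M(R-K)$. Differentiating $S^{-1}$ and using $S^{-1}K=I-K^2$ gives (2.9). ∎

Gaussian measures also provide a lower bound for every encoder.

**Lemma 2.3.** *For every $U\in\mathcal H$ and every symmetric matrix $0\preceq B\prec I_k$,*
$$2\Phi(U)\ge\langle U,BU\rangle+\tfrac12\log\det(I-B^2).$$

*Proof.* Apply the Cauchy–Schwarz inequality from the proof of Lemma 2.1 to $m_U$ and $\mathcal N(0,B)$. It gives
$$\mathbb E\,e^{U^\top BU/2-f_U}\le\det(I-B^2)^{-1/4}.$$
Now apply Jensen's inequality. ∎

Taking $B=\frac{1+\rho_1}{2}I$ shows that $2\mathcal L(U)\ge\frac{1-\rho_1}{2}\|U\|^2-C$. Since $\mathcal L$ decreases and is Lipschitz on bounded sets, trajectories starting in a bounded set are uniformly bounded for all time.

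### 2.2. Contrastive dynamics with nonlinear encoders

We split a general encoder into its linear and nonlinear parts:
$$U=G+W,\qquad G=Ma,\qquad M=\mathbb E[Ua^\top],\qquad S=M^\top M,\qquad K=\kappa(S).$$
For $0\le j\le d$, define
$$\Pi_jU=U-\mathbb E[U\mid a_1,\dots,a_j],\qquad P_j=P(I-\Pi_j),$$
$$S^{(j)}=\operatorname{diag}\Big(\frac{\rho_1}{1-\rho_1^2},\dots,\frac{\rho_j}{1-\rho_j^2},0,\dots,0\Big).$$
By Proposition 2.2, $Q_G=P_j$ when $S=S^{(j)}$. This is the state in which the first $j$ factors have been learned.

**Lemma 2.4.** *Along (2.8),*
$$\|\Pi_jU_t\|\le e^{\rho_{j+1}t}\|U_0\|,\tag{2.10}$$
$$\frac d{dt}\|W\|^2\le\langle W,(2P-Q_U-Q_G)W\rangle.\tag{2.11}$$

*Proof.* Let $\Pi$ be an orthogonal projection that commutes with $P$ and whose kernel is preserved by $V\mapsto Q_VV$. For $V=U-\Pi U$, we have $\langle\Pi U,Q_VV\rangle=0$. Hence (2.6) gives
$$\frac d{dt}\|\Pi U\|^2\le\langle\Pi U,(2P-Q_U-Q_V)\Pi U\rangle.$$
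This applies to $\Pi_j$, because $Q_VV$ is a function of $V$. On the range of $\Pi_j$ we have $P\preceq\rho_{j+1}I$, which proves (2.10). By Proposition 2.2 it also applies to the projection $U\mapsto W$, which proves (2.11). ∎

The next lemma says that once the first $j$ factors have been learned, repulsion cancels attraction on *every* function of them. This is what stops the growth of their harmonics.

**Lemma 2.5.** *For every $\eta>0$ there is $\delta>0$ such that, for each $j$, the condition $|S-S^{(j)}|+\|W\|\le\delta$ implies $Q_U\succeq P_j-\eta I$.*

We also need to control the effect of $W$ on the linear part. An absolute error bound would not suffice, because $W$ can be much larger than an unlearned column of $M$.

**Proposition 2.6.** *Suppose that $\|U\|\le B_0$ and $\|W\|\le1$. Then, for $1\le l\le d$,*
$$\big|\mathbb E[(Q_UU-Q_GG)\,a_l]\big|\le C\,\|W\|^{1/32}\,\|\Pi_{l-1}U\|,$$
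*where $C$ depends only on $B_0$, $d$ and $k$.*

The proofs are in Appendices A.1 and A.2.

## 3. Stepwise learning

Let $k\ge d$, and fix a centered $u_0\in\mathcal H$ with
$$\operatorname{rank}\mathbb E[u_0a^\top]=d.\tag{3.1}$$
Let $U_t$ solve (2.8) with $U_0=\alpha u_0$, where $0<\alpha<1$. Below, $c$ and $C$ denote positive constants that depend on $P$, $k$ and $u_0$, but not on $\alpha$ or $t$. Put $T_0=0$, $T_{d+1}=\infty$ and
$$T_l=\frac{\log(1/\alpha)}{\rho_l},\qquad D(t)=\operatorname{diag}\big(\min\{1,\alpha e^{\rho_lt}\}\big)_{1\le l\le d}.$$
Finally, set
$$\theta=\max\Big\{\rho_1,\frac{\rho_{d+1}}{\rho_d}\Big\}<1,\qquad \beta_j=\Big(\frac{1-\theta}2\Big)^j,\qquad \beta=\frac{\beta_d}3,\qquad \bar T=T_d+\beta\log(1/\alpha).$$

We first track the linear part, assuming that the nonlinear part is small.

**Lemma 3.1.** *The following holds for all sufficiently small $\alpha$. If $\|W_t\|\le\alpha^\beta$ on $[0,t_*]$ with $t_*\le\bar T$, then on this interval*
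$$cD(t)^2\preceq S(t)\preceq CD(t)^2,\tag{3.2}$$
$$|S(t)-S^{(j)}|\le C\big(e^{-c(t-T_j)}+e^{-c(T_{j+1}-t)}+\alpha^c\big)\quad\text{whenever }T_j\le t\le T_{j+1}.\tag{3.3}$$

*Proof.* By (2.10) and boundedness of the trajectory, $\|\Pi_{l-1}U\|\le CD_{ll}$. This also bounds the $l$th column of $M$, which gives the upper bound in (3.2). Proposition 2.6 yields
$$\dot M=M(R-K)+\mathcal ED,\qquad|\mathcal E|\le C\alpha^{\beta/32}.\tag{3.4}$$

Let $\sigma>0$ be the least singular value of $\mathbb E[u_0a^\top]$, and let $A=2(\sigma^{-2}+\rho_d^{-1})$. Initially $S\succ D^2/A$. As long as $S\succeq D^2/A$, we have $|Dv|\le\sqrt A\,|Mv|$ for all $v$. Hence
$$M^\top\mathcal ED+D\mathcal E^\top M\succeq-\zeta S,\qquad\zeta=C\alpha^{\beta/32}.$$
The computation behind (2.9) now gives
$$\frac d{dt}S^{-1}\preceq-RS^{-1}-S^{-1}R+2I+\zeta S^{-1}.$$
Multiplying on both sides by $e^{tR}$ and integrating, we obtain
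$$S(t)^{-1}\preceq e^{\zeta t}\big(\alpha^{-2}\sigma^{-2}e^{-2tR}+R^{-1}\big)\preceq e^{\zeta t}\frac A2D(t)^{-2}.$$
For small $\alpha$ we have $e^{\zeta\bar T}<2$. By continuity, $S\succeq D^2/A$ on all of $[0,t_*]$, which proves (3.2).

For (3.3), put $\omega=e^{-\rho_{j+1}(T_{j+1}-t)}$ if $j<d$, and $\omega=0$ if $j=d$. The last $d-j$ columns of $M$ are $O(\omega)$, which settles $j=0$.

For $j\ge1$, let $M_1$ consist of the first $j$ columns, and write $X=M_1^\top M_1$ and $R_1=\operatorname{diag}(\rho_1,\dots,\rho_j)$. By (3.2), $cI\preceq X\preceq CI$ for $t\ge T_j$. The map $\kappa$ is Lipschitz in Frobenius norm, and $MM^\top=M_1M_1^\top+O(\omega^2)$. Using $MK=\kappa(MM^\top)M$ in (3.4), we get
$$\dot M_1=M_1(R_1-\kappa(X))+O(\omega^2+\alpha^{\beta/32}).$$
Consider
$$\ell_j(X)=\operatorname{tr}\phi(X)-\operatorname{tr}(R_1X)-\tfrac12\log\det(I-R_1^2).\tag{3.5}$$
This function is strongly convex on bounded sets of positive semidefinite matrices. Its gradient $\kappa(X)-R_1$ is Lipschitz, and its minimum is $0$, attained at $X_*=R_1(I-R_1^2)^{-1}$. Thus $\ell_j(X)$, $|X-X_*|^2$ and $|\kappa(X)-R_1|^2$ are comparable. It follows that
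$$\frac d{dt}\ell_j(X)\le-2|M_1(\kappa(X)-R_1)|^2+C(\omega^2+\alpha^{\beta/32})\le-c\,\ell_j(X)+C(\omega^2+\alpha^{\beta/32}).$$
Since $\omega$ is nondecreasing, integration from $T_j$ proves (3.3). ∎

**Theorem 3.2 (Stepwise learning).** *Assume (2.2) and (3.1). For all sufficiently small $\alpha$, we have $\|W_t\|\le\alpha^\beta$ on $[0,\bar T]$, and (3.2) and (3.3) hold there.*

*Proof.* Let $t_*\le\bar T$ be maximal such that $\|W_t\|\le\alpha^\beta$ on $[0,t_*]$. All times below are at most $t_*$. We show by induction that
$$\|W_t\|\le C\alpha^{\beta_j}\quad\text{for }t\le T_j.\tag{3.6}$$
This is clear for $j=0$. Assume it for some $j<d$, and let $t\in[T_j,T_{j+1}]$.

Apply Lemma 2.5 with $\eta=\rho_d\beta_d$, both to $U$ and to $G$. By (3.3), there is $s_0$, independent of small $\alpha$, such that
$$Q_U,\ Q_G\succeq P_j-\eta I\qquad\text{on }[T_j+s_0,\,T_{j+1}-s_0].$$
Let $\chi$ be the indicator of the rest of $[T_j,T_{j+1}]$, so that $\int\chi\le2s_0$.

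We have $P-P_j=P\Pi_j$. Each eigenfunction occurring in $\Pi_jW$ either has a centered nuisance factor, or has degree at least two and involves some $a_l$ with $l>j$. Its eigenvalue is therefore at most $\max\{\rho_{d+1},\rho_1\rho_{j+1}\}\le\theta\rho_{j+1}$. Using $P\preceq I$ at the exceptional times, (2.11) gives
$$\frac12\frac d{dt}\|W\|^2\le(\eta+\chi)\|W\|^2+\theta\rho_{j+1}\|\Pi_jW\|^2.\tag{3.7}$$
In Grönwall's inequality, the first term multiplies $\|W\|$ by at most $e^{2s_0+\eta T_d}=C\alpha^{-\beta_d}$.

To handle the second term, split the interval at
$$t_1=\max\Big\{T_j,\ T_{j+1}-\frac{\beta_j\log(1/\alpha)}{\rho_{j+1}}\Big\}.$$
Before $t_1$, (2.10) gives $\int_{T_j}^{t_1}\|\Pi_jW\|^2\,dt\le C\alpha^{2\beta_j}$. After $t_1$, we use $\|\Pi_jW\|\le\|W\|$, which costs a factor $e^{\theta\rho_{j+1}(T_{j+1}-t_1)}\le\alpha^{-\theta\beta_j}$. Altogether,
$$\|W_t\|\le C\alpha^{(1-\theta)\beta_j-\beta_d}=C\alpha^{2\beta_{j+1}-\beta_d}\le C\alpha^{\beta_{j+1}}.$$
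This proves (3.6).

On $[T_d,\bar T]$, (2.11) shows that $\|W\|$ grows by a factor of at most $e^{\bar T-T_d}=\alpha^{-\beta}$. Hence $\|W_t\|\le C\alpha^{2\beta}<\alpha^\beta$ on $[0,t_*]$ for small $\alpha$. Thus $t_*=\bar T$, and Lemma 3.1 completes the proof. ∎

**Remark 3.3.** The $l$th factor is learned at time $T_l+O(1)$, and factors with equal correlations are learned together. On the $j$th plateau, $2\mathcal L$ is close to $\frac12\sum_{l\le j}\log(1-\rho_l^2)$. Each step thus lowers the cross-entropy by the mutual information between the two views of the new factor.

## 4. Asymptotic dynamics

Table 1 summarizes the outcome of training.

| Dimension | Extra condition | Long-time behavior |
|---|---|---|
| $k=d$ | $\rho_{d+1}=0$ | Exponential convergence to a global minimizer, linear and invertible in $a$ |
| $k=d$ | $\rho_{d+1}>0$ | Exponential convergence to an invertible linear function of $a$ |
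| $k<d$ | $\rho_k>\rho_{k+1}$ | The same, with $(a_1,\dots,a_k)$ in place of $a$ |
| $k>d$ | $\rho_{d+1}=0$ | Excess loss at most $C\alpha^c$ for all $t\ge\bar T$ |

*Table 1. Behavior of (2.8) from a generic small initialization, by Theorem 4.2 and Remark 4.3.*

Define the compact set of equilibria
$$\mathcal O=\big\{O\,(S^{(d)})^{1/2}a:\ O\in\mathbb R^{k\times d},\ O^\top O=I_d\big\},$$
and let $\delta(U)$ be the distance from $U$ to $\mathcal O$. The polar decomposition of $M$ gives
$$\delta(U)^2\le C|S-S^{(d)}|^2+\|W\|^2.\tag{4.1}$$

A small $L^2$ perturbation can be large on a rare set, so we do not linearize at $\mathcal O$. We use the following inequality instead, proved in Appendix A.3.

**Lemma 4.1.** *Let $k=d$. There are $c,\delta_0>0$ with the following property. If $\delta(U)\le\delta_0$, $U_*$ is a nearest point of $\mathcal O$ and $\Delta=U-U_*$, then*
$$J(U,U_*)-2\langle\Delta,P\Pi_d\Delta\rangle\ge c\|\Delta\|^2.$$

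**Theorem 4.2 (Convergence).** *Assume (2.2) and (3.1). For all sufficiently small $\alpha$, we have $\delta(U_{\bar T})\le C\alpha^c$. Moreover:*

1. *If $k=d$, there is an orthogonal matrix $O$ such that*
$$\big\|U_t-O\,R^{1/2}(I-R^2)^{-1/2}a\big\|\le C\alpha^ce^{-c(t-\bar T)}\qquad\text{for all }t\ge\bar T.$$
2. *If $\rho_{d+1}=0$ and $k\ge d$, every point of $\mathcal O$ is a global minimizer of $\mathcal L$, and*
$$2\big(\mathcal L(U_t)-\min\mathcal L\big)=\mathrm{KL}(P\|Q_{U_t})\le C\alpha^c\qquad\text{for all }t\ge\bar T.$$

*Proof.* The bound on $\delta(U_{\bar T})$ follows from Theorem 3.2 and (4.1).

Let $k=d$. At a given time, take $U_*$ and $\Delta$ as in Lemma 4.1. We have $Q_{U_*}=P_d$ and $PU_*=P_dU_*$. By (2.6), the upper right derivative of $\delta(U_t)^2$ is at most
$$2\langle\Delta,\dot U\rangle=2\langle\Delta,P\Pi_d\Delta\rangle+\langle\Delta,(P_d-Q_U)\Delta\rangle-J(U,U_*).$$
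By Lemmas 2.5 and 4.1, this is at most $-c\,\delta(U_t)^2$ in a fixed neighborhood of $\mathcal O$. Hence $\delta(U_t)\le C\alpha^ce^{-c(t-\bar T)}$ for $t\ge\bar T$.

The loss is constant on $\mathcal O$ and Lipschitz on bounded sets. Therefore
$$\int_t^{t+1}\|\dot U_s\|\,ds\le\big(\mathcal L(U_t)-\mathcal L(U_{t+1})\big)^{1/2}\le C\,\delta(U_t)^{1/2}.$$
Summing over consecutive unit intervals proves the first assertion.

If $\rho_{d+1}=0$, then $P=Q_{U_*}$ for every $U_*\in\mathcal O$. Identity (2.5) becomes $2\mathcal L(U)-2\mathcal L(U_*)=\mathrm{KL}(P\|Q_U)\ge0$. The second assertion follows from the bound on $\delta(U_{\bar T})$ and the monotonicity of the loss. ∎

**Remark 4.3 (On the assumptions).** If $k<d$ and $\rho_k>\rho_{k+1}$, we may include $a_{k+1},\dots,a_d$ in the nuisance variable and apply the theorem with $k$ factors. Condition (3.1) holds on an open dense set, and almost surely under any nondegenerate Gaussian law on centered encoders. It cannot be dropped: if $u_0$ is even in some $a_l$, then so is $U_t$ for all $t$, by uniqueness.

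**Remark 4.4 (Comparison with spectral losses).** Minimizers of the spectral contrastive loss span the leading eigenfunctions of $P$ [8]. Take $d=2$, $\rho_1=0.9$, $\rho_2=0.5$ and no nuisance. Since $0.9^6>0.5$, the six leading nonconstant eigenfunctions depend on $a_1$ alone. A two-dimensional spectral embedding therefore contains no information about $a_2$, whereas (2.8) recovers both factors. Extended slow feature analysis [26] removes such harmonics in an explicit step. By Lemma 2.5, the softmax suppresses them automatically.

## 5. Gradient descent on a finite vocabulary

Partition the latent space into $n$ cells of equal mass, which play the role of words. Let $\mathbb E_n$ be the conditional expectation given the cell, and assume that $\mathbb E_n\to I$ strongly. For pair frequencies $p_{ij}$, the log-bilinear loss is
$$F_p(U,b)=-\frac12\sum_{i,j}p_{ij}\log\frac{e^{U_i\cdot U_j+b_j}}{\sum_le^{U_i\cdot U_l+b_l}}.$$
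Let $\hat p$ be the empirical frequencies of $N$ independent positive pairs. Starting from $(\alpha\mathbb E_nu_0,0)$, run the simultaneous updates
$$U\leftarrow U-hn\nabla_UF_{\hat p},\qquad b\leftarrow b-\lambda hn\nabla_bF_{\hat p}.$$

**Corollary 5.1.** *Fix $\alpha,T,\varepsilon>0$. Take $n$ sufficiently large, then $\lambda$ sufficiently large, and then $N$ and $1/h$ sufficiently large. With probability at least $1-\varepsilon$, the $m$th iterate is within $\varepsilon$ of $U_{mh}$ in $\mathcal H$ for every $m\le T/h$. In particular, under the assumptions of Theorem 4.2, gradient descent recovers the factors linearly to any prescribed accuracy.*

*Proof.* Let $p$ be the population frequencies. On encoders that are constant on cells, $\min_bF_p=\mathcal L+\frac12\log n$. Its gradient flow in $\mathcal H$ is $\dot V=\mathbb E_nPV-Q_VV$. By (2.6),
$$\frac d{dt}\|V-U\|\le\|V-U\|+\|(I-\mathbb E_n)P\|_{\rm op}\,\|U\|.$$
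Since $P$ is compact, $V\to U$ uniformly on $[0,T]$ as $n\to\infty$.

Now fix $n$. On the invariant hyperplane $\sum_jb_j=0$, the smooth function $F_p(U,\cdot)$ has a minimizer and a positive definite Hessian. For frozen $U$, the bias flow thus has a globally attracting, linearly stable equilibrium that depends smoothly on $U$. Under these conditions, Tikhonov's theorem [16, Theorem 11.1] states that the $U$ component of the joint flow converges to $V$ uniformly on $[0,T]$ as $\lambda\to\infty$.

Finally, fix $\lambda$. The joint vector field is smooth in $(U,b,p)$, and $\hat p\to p$ in probability. Continuous dependence on parameters and convergence of Euler's method finish the proof. ∎

## 6. Conclusions

The gradient of a softmax contrastive loss contains a self-attention layer. For Gaussian factors this gives an invariant manifold of linear encoders, and generic small initializations follow it throughout training. As a result, the factors are learned in order of correlation and recovered exactly, including in regimes where spectral losses miss them.

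Several questions remain. We do not treat parametrized networks, embeddings normalized to the sphere, or initializations of order one. For $k>d$, we bound the excess loss but do not prove that it tends to zero. Two of our lemmas use compactness, so the admissible initialization scale is not explicit, and neither are the sizes in Corollary 5.1. Quantitative versions would be a first step toward independent random initialization of each word vector.

## Appendix A. Proofs of technical results

### A.1. Proof of Lemma 2.5

Suppose that the lemma fails for some $j$ and $\eta$. Then there are encoders $U_n$ with $S_n\to S^{(j)}$ and $W_n\to0$, and unit vectors $h_n$ such that
$$\langle h_n,(P_j-Q_{U_n})h_n\rangle>\eta.$$
By (2.7) and Proposition 2.2, $Q_{U_n}\to P_j$ in total variation, and hence strongly as operators. Pass to a subsequence with $h_n\rightharpoonup h$. Positivity gives
$$\langle h_n,Q_{U_n}h_n\rangle\ge2\langle h_n,Q_{U_n}h\rangle-\langle h,Q_{U_n}h\rangle\longrightarrow\langle h,P_jh\rangle.$$
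Since $P_j$ is compact, $\langle h_n,P_jh_n\rangle\to\langle h,P_jh\rangle$ as well. This is a contradiction. ∎

### A.2. Proof of Proposition 2.6

Write $\varepsilon=\|W\|$, $w=\|\Pi_{l-1}U\|$ and $r=\mathbb E[(Q_UU-Q_GG)a_l]$.

*Step 1: exponential moments.* For a finite measure $\sigma$ on $\mathbb R^k$ with characteristic function $\hat\sigma$,
$$\iint e^{-|u-y|^2/4}\,d\sigma\,d\sigma=\pi^{-k/2}\int|\hat\sigma(\xi)|^2e^{-|\xi|^2}d\xi\le2^{k/2}\iint e^{-|u-y|^2/2}\,d\sigma\,d\sigma.$$
Apply this to $e^{|u|^2/2}m_U$ restricted to increasing balls. With $Z=U'-U$, we obtain $\mathbb E_{Q_U}e^{|Z|^2/4}\le2^{k/2}$. Hence, for every finite $p$, the function
$$\Xi(x)=\mathbb E_{Q_U}[e^{2|Z|}\mid x]\ge1$$
has an $L^p$ norm bounded in terms of $p$ and $k$.

*Step 2: an absolute bound.* By (2.7), $\|Q_U-Q_G\|_{\rm TV}\le C\varepsilon^{1/2}$. If $F(x,x')$ has $L^2$ norm at most $C$ under both couplings, Cauchy–Schwarz gives
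$$\int|F|\,d|Q_U-Q_G|\le C\varepsilon^{1/4}.\tag{A.1}$$
Since $r=\mathbb E[a_lQ_UW]+\int a_lG'\,d(Q_U-Q_G)$, it follows that
$$|r|\le C\varepsilon^{1/4}.\tag{A.2}$$

*Step 3: conditional covariances.* Let
$$\Gamma(x)=\nabla^2\Lambda_U(U(x))=\operatorname{Cov}_{Q_U}(U'\mid x),\qquad\Gamma_0=\kappa(MM^\top),\qquad Y=M(a'-Ka).$$
Under $Q_G$, the vector $Y$ is independent of $x$, centered, and has covariance $\Gamma_0$. Under $Q_U$, we have $\Gamma=\operatorname{Cov}(Y+W'\mid x)$, which differs from $\operatorname{Cov}(Y\mid x)$ by at most $C\varepsilon$ in $L^1$.

Put $y=\mathbb E_{Q_U}[Y\mid x]$, which is bounded in $L^4$. By (A.1),
$$\big\|\mathbb E_{Q_U}[YY^\top\mid x]-\Gamma_0\big\|_{L^1}\le C\varepsilon^{1/4},\qquad\|y\|^2=\int y\cdot Y\,d(Q_U-Q_G)\le C\varepsilon^{1/4}.$$
Thus $\|\Gamma-\Gamma_0\|_{L^1}\le C\varepsilon^{1/4}$. Since $|\Gamma|\le\Xi$ and $\|F\|_{L^4}^4\le\|F\|_{L^1}^{1/2}\|F\|_{L^7}^{7/2}$, we get
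$$\|\Gamma-\Gamma_0\|_{L^4}\le C\varepsilon^{1/32}.\tag{A.3}$$

*Step 4: a relative bound.* Obtain $\tilde x$ from $x$ by resampling $(a_l,\dots,a_d,z)$ independently, and use tildes for values at $\tilde x$. Put $h=\tilde U-U$, so that $\|h\|_{L^2}^2=2w^2$. Write $\mathcal A=\nabla\Lambda_U$ and
$$\mathcal R=\mathcal A(\tilde U)-\mathcal A(U)-\Gamma(x)h.$$
We claim that
$$|\mathcal R|\le C(\Xi+\tilde\Xi)^2|h|^{3/2}.\tag{A.4}$$

Suppose first that $|h|\le1$. For $s\in[0,1]$, the tensor $\nabla^3\Lambda_U(U+sh)$ is the third centered moment of $Z$ under $Q_U(\cdot\mid x)$ tilted by $e^{sh\cdot Z}$. Its norm is at most
$$\frac{8\,\mathbb E_{Q_U}[|Z|^3e^{|Z|}\mid x]}{\mathbb E_{Q_U}[e^{-|Z|}\mid x]}\le C\,\Xi^2,$$
so Taylor's formula gives (A.4). If $|h|>1$, then (A.4) follows from $|\mathcal A(U)-U|\le\Xi$, the same bound at $\tilde x$, and $|\Gamma|\le\Xi$.

Since $Q_GG=\Gamma_0G$ and $\mathbb E[Wa_l]=0$, we have $r=\mathbb E[(\mathcal A(U)-\Gamma_0U)a_l]$. The pair $(x,\tilde x)$ is exchangeable and $\tilde a_l$ is independent of $x$. Therefore
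$$2r=\mathbb E\big[(\mathcal R+(\Gamma-\Gamma_0)h)(\tilde a_l-a_l)\big].$$
Hölder's inequality, (A.3) and (A.4) give $|r|\le C(w^{3/2}+\varepsilon^{1/32}w)$. This proves the proposition if $w\le\varepsilon^{1/16}$. Otherwise, (A.2) gives $|r|\le C\varepsilon^{3/16}w$. ∎

### A.3. Proof of Lemma 4.1

Suppose that the lemma fails. Then there are centered encoders $U_n$ with $0<\delta_n=\delta(U_n)\to0$ and
$$J_n:=J(U_n,U_*)\le2\langle\Delta_n,P\Pi_d\Delta_n\rangle+o(\delta_n^2).$$
After rotating each $U_n$, we may take $U_*=(S^{(d)})^{1/2}a$. Pass to a subsequence with $\Delta_n/\delta_n\rightharpoonup V$, and put $V_\perp=\Pi_dV$. Compactness of $P$ gives
$$\limsup_n J_n/\delta_n^2\le2\rho_{d+1}\|V_\perp\|^2.\tag{A.5}$$

*Step 1: a lower bound by test functions.* Let $\mathbb E_*$ denote expectation under $P_d$, and set
$$Y=U_*'-RU_*,\qquad Y'=U_*-RU_*',\qquad H=V\cdot Y+V'\cdot Y'.$$
Under $P_d$, the vector $Y$ has law $\mathcal N(0,R)$ and is independent of $x$. The symmetric statement holds for $Y'$, so $H\in L^2(P_d)$. By (2.4),
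$$h_n:=\log\frac{dQ_{U_n}}{dP_d}=\Delta_n\cdot Y+\Delta_n'\cdot Y'+\Delta_n\cdot\Delta_n'+\psi_n(x)+\psi_n(x')$$
for some $\psi_n\in L^1(\mu)$, and $J_n=\mathbb E_*[(e^{h_n}-1)h_n]$.

Call $w(x,x')$ *admissible* if it is bounded and $\mathbb E_*[w\mid x]=\mathbb E_*[w\mid x']=0$. For such $w$, we have $\mathbb E_*[wh_n]/\delta_n\to\mathbb E_*[wH]$.

If $\lambda>0$ and $2|s|\le1-e^{-\lambda}$, then
$$(e^h-1)h\ge2sh-e^\lambda s^2\qquad\text{for all }h\in\mathbb R.$$
Indeed, the left side is at least $e^{-\lambda}h^2$ for $|h|\le\lambda$, and at least $(1-e^{-\lambda})|h|$ otherwise. Take $s=\delta_nw$, let $n\to\infty$, and then let $\lambda\to0$. This gives
$$\liminf_nJ_n/\delta_n^2\ge2\,\mathbb E_*[wH]-\mathbb E_*w^2.\tag{A.6}$$
The inequality extends to the $L^2(P_d)$ closure of the admissible functions.

*Step 2: $V$ does not depend on the nuisance.* Let $v$ be bounded with $\mathbb E[v\mid a]=0$, and let $\tau$ be a bounded odd truncation of the identity. Then $v\cdot\tau(Y)+v'\cdot\tau(Y')$ is admissible. By approximation, (A.6) applies to
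$$w=V_\perp\cdot Y+V_\perp'\cdot Y'.$$
Averaging over the independent variables $z$ and $z'$ shows that
$$\mathbb E_*[wH]=\mathbb E_*w^2=2\langle V_\perp,RV_\perp\rangle\ge2\rho_d\|V_\perp\|^2.$$
Since $\rho_d>\rho_{d+1}$, (A.5) and (A.6) force $V_\perp=0$. Consequently,
$$J_n=o(\delta_n^2).\tag{A.7}$$

*Step 3: $V$ is linear.* Rescaling $w$ in (A.6) now shows that $\mathbb E_*[wH]=0$ for every admissible $w$. Let $p(a,a')$ be the density of $P_d$ with respect to $\mu\otimes\mu$, which is positive and continuous. If $g_1,g_2$ are bounded, centered and compactly supported, then $g_1(a)g_2(a')/p(a,a')$ is admissible. Hence
$$\mathbb E[Vg_1]\cdot\mathbb E[U_*g_2]+\mathbb E[U_*g_1]\cdot\mathbb E[Vg_2]=0.$$
By density, this holds for all centered square-integrable $g_1,g_2$.

Take $g_1$ orthogonal to the linear functions and $g_2=a_l$, for each $l$. Since $k=d$, we obtain $\mathbb E[Vg_1]=0$. Thus $V$ is linear and $W_n/\delta_n\rightharpoonup0$. By compactness, $\langle W_n,P_dW_n\rangle=o(\delta_n^2)$.

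*Step 4: contradiction.* Apply (2.5), and then Lemma 2.3 with $B=\kappa(M_nM_n^\top)$. With $\ell_d$ as in (3.5),
$$J_n\ge\mathrm{KL}(P_d\|Q_{U_n})\ge\ell_d(S_n)+\langle W_n,\kappa(M_nM_n^\top)W_n\rangle-\langle W_n,P_dW_n\rangle.$$
Here $\kappa(M_nM_n^\top)\to R\succ0$ and $\ell_d(S_n)\ge c|S_n-S^{(d)}|^2$. By (4.1), the right side is at least $c\delta_n^2-o(\delta_n^2)$. This contradicts (A.7). ∎
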